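# Uniform in bandwidth consistency of kernel density estimators for mixed data with polynomially many cells

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study kernel density estimators for mixed discrete and continuous data when the number of discrete variables and levels may grow with the sample size $n$. Suppose that the density is bounded relative to a product distribution on the cells whose smallest mass is at least a fixed negative power of $n$. We prove that the normalized stochastic error tends to zero almost surely, uniformly over any set of bandwidths on which $nv(\mathbf h)/(\psi(\boldsymbol\lambda)\log n)\to\infty$ uniformly. Here $v$ measures the volume of the continuous window and $\psi$ is an explicit functional of the discrete kernel. If the reference distribution is uniform and the relative density is also locally bounded below, the condition is necessary, and uniformity in the bandwidth costs nothing. The latter conclusion fails for $q$ binary variables whenever $q/\log n\to\infty$.

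**MSC 2020 subject classifications:** Primary 60F15, 62G07; secondary 62H17.

**Keywords and phrases:** Kernel estimators, uniform in bandwidth, mixed data, sparse tables, Rényi divergence.

## 1. Introduction

A moderate number of categorical variables can produce more cells than there are observations. A continuous density cannot then be estimated separately in each cell. The kernel of Aitchison and Aitken [1] shares observations between cells. Li and Racine [8] and Hall, Racine and Li [6] combined it with ordinary kernels to estimate joint and conditional densities of mixed data. Since the smoothing parameters are usually chosen from the data, one wants consistency to hold uniformly in them.

Mason and Swanepoel [10, Theorem 2] proved such a result, building on [4, 9]. Write $v(\mathbf h)=(h_1\cdots h_p)^{1/p}$. For a fixed table, they obtained strong uniform consistency over sets of bandwidths on which, uniformly,

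$$\max\mathbf h\to0,\qquad \max\boldsymbol\lambda\to0,\qquad \frac{n\,v(\mathbf h)^2}{\max\mathbf h\,\log n}\to\infty. \tag{1.1}$$

Their proof treats the cells one at a time, each with a positive fraction of the sample. It does not cover sparse tables, and it does not show what is gained by discrete smoothing.

We keep the number $p$ of continuous variables fixed and allow the number of cells to grow like any power of $n$. We assume that the density is bounded relative to a product distribution $Q$ on the cells, whose masses are at least $n^{-c}$. The last condition in (1.1) can then be replaced by

$$\frac{n\,v(\mathbf h)}{\psi(\boldsymbol\lambda)\log n}\to\infty, \tag{1.2}$$

with $\psi$ defined in (2.1). The set of bandwidths is arbitrary. When $Q$ is uniform and the relative density is locally bounded below, (1.2) is also necessary. Consistency along every deterministic sequence of bandwidths from the sets is then equivalent to consistency uniformly over the sets. We show that this equivalence fails beyond polynomially many cells.

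For uniform $Q$ on $R$ cells and $\max\boldsymbol\lambda\le1/4$, we have, up to absolute constants,

$$\psi(\boldsymbol\lambda)\asymp \frac{R\prod_k(1-\lambda_k)}{1+\sum_k\lambda_k}.$$

Thus the familiar factor $\log n$ disappears from the consistency condition when $\sum_k\lambda_k$ is of order $\log n$.

For continuous data of fixed dimension, the necessity of $nh/\log n\to\infty$ goes back to Bertrand-Retali [2]. Exact uniform in bandwidth rates are in Varron and Van Keilegom [16], and anisotropic bounds in terms of the product of the bandwidths are in Lepski [7]. Smoothing of sparse tables was studied by Simonoff [15] and by Grund and Hall [5].

Two lines of work in growing dimension are closest to ours. Yu and Tan [18] and Pathegama and Barg [11] determine, on the exponential scale, how large a binary code must be for a given Bernoulli noise to make it uniform in the supremum norm. Their results concern one noise kernel at a time and do not resolve the subexponential factors in (1.2). Wager and Walther [17] obtain uniform bounds over rectangles under a comparable assumption on the density, with an additional logarithmic factor in the dimension. General relative deviation inequalities, such as that of Portier [13], involve the supremum of the kernel, which can exceed $\psi$ by a factor of order $\log n$.

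Our upper bound uses three known ideas. These are Maurey's unbiased random approximation (see [12]), the PAC-Bayesian averaging of exponential inequalities (see [3]), and the maximized likelihood sums of Shtarkov [14]. The key step is a bound for such a sum that does not depend on the number of observations.

Section 2 fixes notation and assumptions. Section 3 proves a finite sample inequality, and Section 4 derives the consistency theorem and its converse. Applications are in Section 5. Two lemmas on the discrete kernel are proved in the Appendix.

## 2. Basic notation and assumptions

### 2.1. The estimator

Let $\mathcal D=\prod_{k=1}^q\{0,\dots,r_k-1\}$, where $q\ge1$ and $r_k\ge2$, and put $R=|\mathcal D|$. For $n\ge3$, let $X,X_1,\dots,X_n$ be i.i.d., where $X=(X^c,X^d)$ has density $f$ on $\mathbb R^p\times\mathcal D$. For $\mathbf h\in(0,1]^p$ and $\boldsymbol\lambda\in\Gamma:=\prod_k[0,(r_k-1)/r_k]$, set

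$$K^c_{\mathbf h}(x^c,w^c)=\frac1{v(\mathbf h)}\prod_{j=1}^pK\Big(\frac{x^c_j-w^c_j}{h_j^{1/p}}\Big),\qquad 
K^d_{\boldsymbol\lambda}(x^d,z)=\prod_{k=1}^q\Big(\frac{\lambda_k}{r_k-1}\Big)^{I(z_k\ne x^d_k)}(1-\lambda_k)^{I(z_k=x^d_k)}.$$

The estimator of [10] at $x=(x^c,x^d)$ is

$$\widehat f_n(x,\mathbf h,\boldsymbol\lambda)=\frac1n\sum_{i=1}^nK^c_{\mathbf h}(x^c,X_i^c)K^d_{\boldsymbol\lambda}(x^d,X_i^d).$$

In a large table $f$ is typically small everywhere, so errors must be measured on a relative scale. Let $Q$ be a probability distribution on $\mathcal D$ with $Q_*:=\min_zQ(z)>0$. Put

$$Q_{\boldsymbol\lambda}(x^d)=\sum_zK^d_{\boldsymbol\lambda}(x^d,z)Q(z),\qquad \varphi(x)=\frac{f(x)}{Q(x^d)},\qquad \widehat\varphi_{\mathbf h,\boldsymbol\lambda}(x)=\frac{\widehat f_n(x,\mathbf h,\boldsymbol\lambda)}{Q_{\boldsymbol\lambda}(x^d)}.$$

For uniform $Q$ we simply have $\varphi=Rf$ and $\widehat\varphi=R\widehat f_n$. Write $L=\log(n/Q_*)$, and note that $e^L\ge nR\ge6$ and $q\le3L/2$.

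When $Q=\pi_1\otimes\cdots\otimes\pi_q$ is a product, let $\mu_k\le1/2$ be the smallest mass of $\pi_k$. Then $Q_*=\prod_k\mu_k$.

### 2.2. The normalized discrete kernel

The function $W(z)=W_{x^d,\boldsymbol\lambda}(z)=K^d_{\boldsymbol\lambda}(x^d,z)/Q_{\boldsymbol\lambda}(x^d)$ satisfies $\mathbb E_QW=1$. Its maximum $m_\infty$ is attained at $z=x^d$. For integers $t\ge2$ define

$$m_t=(\mathbb E_QW^t)^{1/(t-1)},\qquad \psi(x^d,\boldsymbol\lambda)=\sup_{t\ge2}\frac{m_t}t,\qquad \psi(\boldsymbol\lambda)=\max_{x^d}\psi(x^d,\boldsymbol\lambda). \tag{2.1}$$

Thus $\log m_t$ is the Rényi divergence of order $t$ of $W\,dQ$ from $Q$. Since $m_t$ is the $L^{t-1}(W\,dQ)$ norm of $W$,

$$1\le m_2\le m_3\le\dots\le m_\infty\le 1/Q_*,\qquad 1/2\le\psi(x^d,\boldsymbol\lambda)\le m_\infty/2.$$

For uniform $Q$, the law of $W$ under $Q$ does not depend on $x^d$.

**Lemma 1.** *Write $\psi=\psi(x^d,\boldsymbol\lambda)$.*

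1. *We have $m_\infty\le3eL\psi$.*
2. *There is a $y\ge\psi/3$ with $y\,Q(W\ge y)\ge e^{-3y/\psi}$.*
3. *If $Q$ is uniform and $\max\boldsymbol\lambda\le1/4$, then $m_\infty=R\prod_k(1-\lambda_k)$ and, with $|\boldsymbol\lambda|=\sum_k\lambda_k$,*
$$\frac{m_\infty}{15(1+|\boldsymbol\lambda|)}\le\psi\le\frac{3m_\infty}{2(1+|\boldsymbol\lambda|)}.$$

*Proof.* (1) We have $\mathbb E_QW^t\ge Q_*m_\infty^{t-1}$. Take $t=\lceil L\rceil+1\le3L$.

(2) Suppose not, and put $y_0=\psi/3$. Using Markov's inequality below $y_0$, we get for every $t\ge2$

$$\mathbb E_QW^t\le\int_0^{y_0}ty^{t-2}dy+\int_0^\infty ty^{t-2}e^{-y/y_0}dy\le2t(t-2)!\,y_0^{t-1}\le(2ty_0)^{t-1}.$$

Hence $\psi\le2\psi/3$, a contradiction.

(3) Put $\theta_k=\lambda_k/((r_k-1)(1-\lambda_k))\le1/3$. Direct calculation gives

$$m_t=m_\infty\prod_k(1-\lambda_k+\lambda_k\theta_k^{t-1})^{1/(t-1)}.$$

Each bracket lies between $e^{-2\lambda_k}$ and $e^{-2\lambda_k/3}$. The choice $t=\lfloor|\boldsymbol\lambda|\rfloor+2$ gives the lower bound. The upper bound follows from $te^{2|\boldsymbol\lambda|/(3t)}\ge t+2|\boldsymbol\lambda|/3$. □

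### 2.3. Assumptions

Fix $\mathbb A\subset\mathbb R^p$, possibly unbounded, and $\varepsilon>0$. Let $\mathbb A^\varepsilon$ be the set of points within distance $\varepsilon$ of some point of $\mathbb A$ in the maximum norm.

- **(K)** $K$ is right continuous, has bounded variation, vanishes off $[-B,B]$ and has integral 1.
- **(f.i)** $\varphi\le M$ on $\mathbb A^\varepsilon\times\mathcal D$.
- **(f.ii)** $Q$ is uniform, and $\mathbb A$ contains a nonempty open cube $J$ such that $\varphi\ge\delta>0$ on $J^\varepsilon\times\mathcal D$.

Condition (K) is the kernel assumption of [10]. Condition (f.ii) is used only for necessity. We take $\mathbf h\in(0,b_0]^p$ with $b_0=\min\{1,(\varepsilon/B)^p\}$, so that windows centered in $\mathbb A$ lie in $\mathbb A^\varepsilon$. The supremum norm on $\mathbb A\times\mathcal D$ is denoted by $\|\cdot\|$.

In limit statements $p,K,\mathbb A,\varepsilon,M,J,\delta$ are fixed, while $q$, the $r_k$, $Q$ and $f$ may depend on $n$. The samples for different $n$ may have any joint law. Outer probability is understood where a supremum is not measurable.

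## 3. Technical result

We begin with one cell $x^d$ and one Borel set $D\subset\mathbb R^p$. Let

$$S(D,\boldsymbol\lambda)=\sum_{i=1}^n\Big\{1_D(X_i^c)W_{x^d,\boldsymbol\lambda}(X_i^d)-\mathbb E\,1_D(X^c)W_{x^d,\boldsymbol\lambda}(X^d)\Big\}.$$

Put $\Psi=\psi(x^d,\boldsymbol\lambda)$ if $Q$ is a product, and $\Psi=m_\infty$ otherwise.

**Proposition 1.** *Let $s>0$ satisfy $nP(X^c\in D,X^d=z)\le sQ(z)$ for all $z$. There is an absolute constant $C_0$ such that, for each $\ell\ge L$, with probability at least $1-e^{-\ell}$,*

$$|S(D,\boldsymbol\lambda)|\le C_0\big(\sqrt{s\Psi\ell}+\Psi\ell\big)\qquad\text{for all }\boldsymbol\lambda\in\Gamma.$$

When $Q$ is a product, each factor of $W$ has mean one and is largest at $z_k=x_k^d$. Hence $W=W_\alpha$ for some $\alpha\in[0,1]^q$, where

$$W_\alpha=\prod_kw_{k,\alpha_k},\qquad w_{k,a}(z)=1-a+a\,\frac{I(z_k=x_k^d)}{\pi_k(x_k^d)}. \tag{3.1}$$

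We write $m_t(\alpha)$, $\psi(\alpha)$ and $S(\alpha)$ accordingly. The proof rests on two lemmas, which are established in the Appendix.

**Lemma 2.** *Let $Q$ be a product. There are a finite set $\mathcal G\subset[0,1]^q$ and positive weights $\Pi(\gamma)$, $\gamma\in\mathcal G$, of sum at most 1, with the following property. Given $\alpha\in[0,1]^q$, put*

$$\kappa=\lceil m_5(\alpha)/m_3(\alpha)\rceil,\qquad \alpha'=q\alpha/(q+1).$$

*Then $m_t(\alpha')\le m_t(\alpha)$ for all $t$, and there is a random $\gamma\in\mathcal G$ such that, pointwise,*

$$\log\frac1{\Pi(\gamma)}\le42\kappa L,\qquad \mathbb E_\gamma W_\gamma=W_\alpha\le eW_{\alpha'},\qquad \mathbb E_\gamma W_\gamma^2\le e^2W_{\alpha'}^2.$$

**Lemma 3.** *Let $Q$ be a product, let $Z_1,Z_2,\dots$ be i.i.d. with law $Q$, and put $g_{t,\alpha}=W_\alpha^t/m_{2t-1}(\alpha)^{t-1}$. For every $\nu\ge1$ and all integers $t_1,\dots,t_\nu\ge2$,*

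$$\mathbb E\sup_{\alpha\in[0,1]^q}\prod_{i=1}^\nu g_{t_i,\alpha}(Z_i)\le Q_*^{-14}.$$

*Proof of Proposition 1.* Assume first that $Q$ is a product. Fix $T\ge1/2$ and set

$$u=\min\big\{1/(4eT),\ \sqrt{\ell/(sT)}\big\}.$$

We bound $S(\alpha)$ simultaneously for all $\alpha$ with $\psi(\alpha)\le T$. For such $\alpha$, in the notation of Lemma 2,

$$\kappa m_2(\alpha')\le\kappa m_3(\alpha')\le2m_5(\alpha)\le10T. \tag{3.2}$$

*Step 1: reduction to a nonnegative remainder.* Let $\chi(a)=\min(a,a^2)$. For $a\ge0$ we have $e^{a-\chi(a)}\le1+a$ and $e^{-a}\le1-a+a^2$. Markov's inequality therefore shows that, for i.i.d. bounded $Y_i\ge0$ and $b>0$, with probability at least $1-2e^{-b}$,

$$\Big|\sum_i(Y_i-\mathbb EY_i)\Big|\le b+\sum_i\chi(Y_i)+n\mathbb EY_1^2.$$

Apply this, for every $\gamma\in\mathcal G$ and every integer $j\ge1$, with

$$Y_i=ju\,1_D(X_i^c)W_\gamma(X_i^d),\qquad b=\ell+j+\log(1/\Pi(\gamma)).$$

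All these inequalities hold together with probability at least $1-2e^{-\ell}$.

On this event, given $\alpha$, take $j=\kappa$ and average over the random $\gamma$ of Lemma 2. We have $S(\alpha)=\mathbb E_\gamma S(\gamma)$, $b\le44\kappa\ell$, and

$$\mathbb E_\gamma\chi(\kappa uW_\gamma)\le e^2\kappa\min(uW_{\alpha'},\kappa u^2W_{\alpha'}^2).$$

The average of $n\mathbb EY_1^2$ is at most $e^2s\kappa^2u^2m_2(\alpha')$. Dividing by $\kappa$ and using (3.2), we get

$$u|S(\alpha)|\le44\ell+e^2V(\alpha)+10e^2su^2T, \tag{3.3}$$

where

$$V(\alpha)=\sum_i1_D(X_i^c)\min\big(uW_{\alpha'}(X_i^d),\ \kappa u^2W_{\alpha'}^2(X_i^d)\big).$$

*Step 2: the remainder.* For $a\ge0$ and $\kappa\ge1$,

$$\min(a,\kappa a^2)\le2\log(e^a-a+\kappa a^2). \tag{3.4}$$

Indeed, if $\kappa a\ge1$, the logarithm is at least $a$. Otherwise $\kappa a^2<1$, and the logarithm is at least $\log(1+\kappa a^2)\ge\kappa a^2/2$.

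Take $a=uW_{\alpha'}$. Since $m_{2t-1}(\alpha')\le2tT$ and $t^t\le e^tt!$, we have $a^t/t!\le(2euT)^tg_{t,\alpha'}/(2T)$. By (3.2), $\kappa a^2\le10u^2Tg_{2,\alpha'}$. Hence

$$e^a-a+\kappa a^2\le1+\sum_{t\ge2}c_tg_{t,\alpha'},\qquad c_t=\frac{(2euT)^t}{2T}+10u^2T\,I(t=2).$$

The $c_t$ do not depend on $\alpha$, and $\sum_tc_t\le40u^2T$ because $2euT\le1/2$. By (3.4), $V(\alpha)\le2\log H$, where

$$H=\sup_{\beta\in[0,1]^q}\prod_{i=1}^n\Big(1+1_D(X_i^c)\sum_{t\ge2}c_tg_{t,\beta}(X_i^d)\Big).$$

Expand the product as a sum over subsets $\mathcal I\subset\{1,\dots,n\}$ and exponents $(t_i)_{i\in\mathcal I}$, and take the supremum in each term separately. By the hypothesis on $s$ and Lemma 3, each resulting term has expectation at most $e^{14L}\prod_{i\in\mathcal I}(sc_{t_i}/n)$. Therefore

$$\mathbb EH\le e^{14L}(1+40su^2T/n)^n\le\exp(14L+40su^2T).$$

So, with probability at least $1-e^{-\ell}$, we have $V(\alpha)\le30\ell+80su^2T$ for all $\alpha$ under consideration. Together with (3.3), this gives, with probability at least $1-3e^{-\ell}$ and with absolute constants $C,C'$,

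$$\sup_{\psi(\alpha)\le T}|S(\alpha)|\le C(\ell/u+suT)\le C'\big(\sqrt{sT\ell}+T\ell\big).$$

Apply this with $4\ell$ in place of $\ell$ to each power of two $T\in[1/2,1/Q_*]$. There are at most $e^{2L}$ of these, and $3e^{2L-4\ell}\le e^{-\ell}$. Each $\alpha$ satisfies $\psi(\alpha)\le T\le2\psi(\alpha)$ for one of them. The product case follows.

*Step 3: arbitrary $Q$.* For $\mathcal I\subset\{1,\dots,q\}$ let $F_{\mathcal I}=\{z:z_k=x_k^d\text{ for }k\in\mathcal I\}$. Include each $k$ in $\mathcal I$ independently with probability $1-\lambda_k/((r_k-1)(1-\lambda_k))$. Then

$$W=m_\infty\mathbb E_{\mathcal I}1_{F_{\mathcal I}},\qquad \mathbb E_{\mathcal I}Q(F_{\mathcal I})=1/m_\infty.$$

There are $2^q\le e^L$ sets $D\times F_{\mathcal I}$. By Bernstein's inequality, with probability at least $1-e^{-\ell}$ their centered counts are all bounded in absolute value by $C(\sqrt{sQ(F_{\mathcal I})\ell}+\ell)$. Average over $\mathcal I$, use Jensen's inequality and multiply by $m_\infty$. □

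### 3.1. Main technical result

The constant in the next inequality does not depend on the table.

**Theorem 1.** *Assume (K) and (f.i). There is a constant $C$, depending only on $p$ and $K$, such that with probability at least $1-(p+1)n^{-2}$,*

$$\big|\widehat\varphi_{\mathbf h,\boldsymbol\lambda}(x)-\mathbb E\widehat\varphi_{\mathbf h,\boldsymbol\lambda}(x)\big|\le C\left(\sqrt{\frac{M\Psi L}{nv(\mathbf h)}}+\frac{\Psi L}{nv(\mathbf h)}\right)$$

*for all $x\in\mathbb A\times\mathcal D$, $\mathbf h\in(0,b_0]^p$ and $\boldsymbol\lambda\in\Gamma$. Here $\Psi=\psi(x^d,\boldsymbol\lambda)$ if $Q$ is a product, and $\Psi=m_\infty$ otherwise.*

*Proof.* For each $j\le p$, partition the line into $n^4$ intervals of equal probability under the law of the $j$th coordinate of $X^c$. Call a product of unions of consecutive intervals a grid box. There are at most $n^{8p}$ grid boxes.

Apply Proposition 1 to every $x^d$ and every bounded grid box $D\subset\mathbb A^\varepsilon$, with $s=nM\operatorname{vol}(D)$ and $\ell=(8p+2)L$. The total exceptional probability is at most $Rn^{8p}e^{-\ell}\le n^{-2}$. Outside a further event of probability at most $pn^{-2}$, no interval of any partition contains the corresponding coordinates of two observations.

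Let $D\subset\mathbb A^\varepsilon$ be any bounded box, and let $D'$ be the largest grid box inside it, possibly empty. The set $D\setminus D'$ is covered by $2p$ slabs, each of probability $n^{-4}$ and each containing at most one observation. Thus $|S(D,\boldsymbol\lambda)-S(D',\boldsymbol\lambda)|\le2pm_\infty$. By Lemma 1(1), for all such $D$ and all $x^d,\boldsymbol\lambda$,

$$|S(D,\boldsymbol\lambda)|\le C_p\big(\sqrt{nM\operatorname{vol}(D)\Psi L}+\Psi L\big). \tag{3.5}$$

By (K), $K(\zeta)=\int_{[-B,B]}I(b\le\zeta\le B)\,dK(b)$ for every $\zeta$. Hence $v(\mathbf h)K_{\mathbf h}^c(x^c,\cdot)$ is an integral of indicators of boxes with respect to the finite signed measure $(dK)^{\otimes p}$. These boxes lie in $\mathbb A^\varepsilon$ and have volume at most $(2B)^pv(\mathbf h)$. Integrate (3.5) against $|dK|^{\otimes p}$ and divide by $nv(\mathbf h)$. □

## 4. Uniform in bandwidth consistency theorem

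Let $\mathcal B_n$ be arbitrary nonempty, nonrandom subsets of $(0,b_0]^p\times\Gamma$, and set

$$a_n=\inf_{(\mathbf h,\boldsymbol\lambda)\in\mathcal B_n}\frac{v(\mathbf h)}{\psi(\boldsymbol\lambda)}.$$

The bias is described by the oscillations of $\varphi$ on $\mathbb A^\varepsilon\times\mathcal D$. Let $\omega_0(a)$ be the supremum of the change in $\varphi$ when $x^c$ moves by at most $a$ and $x^d$ is fixed. Let $\omega_k$ be the supremum of the change when only $x_k^d$ is altered. For product $Q$, put

$$\beta_n=\sup_{\mathcal B_n}\Big\{\omega_0\big(B(\max\mathbf h)^{1/p}\big)+\sum_{k=1}^q\frac{\lambda_k\omega_k}{(r_k-1)\mu_k}\Big\}.$$

For uniform $Q$, the denominators lie between $1/2$ and $1$.

**Theorem 2.** *Assume (K) and (f.i), and let $Q$ be a product distribution with $Q_*\ge n^{-c}$ for a fixed $c$. Consider the condition*

$$na_n/\log n\to\infty. \tag{4.1}$$

*(a) If (4.1) holds, then with probability 1,*

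$$\sup_{\mathcal B_n}\|\widehat\varphi_{\mathbf h,\boldsymbol\lambda}-\mathbb E\widehat\varphi_{\mathbf h,\boldsymbol\lambda}\|=O\Big(\sqrt{\frac{\log n}{na_n}}\Big).$$

*(b) If (4.1) holds and $\beta_n\to0$, then with probability 1,*

$$\sup_{\mathcal B_n}\|\widehat\varphi_{\mathbf h,\boldsymbol\lambda}-\varphi\|\to0. \tag{4.2}$$

*(c) If (f.ii) also holds, the following are equivalent:*

1. *(4.2) holds with probability 1;*
2. *$\|\widehat\varphi_{\mathbf h_n,\boldsymbol\lambda_n}-\varphi\|\to0$ in probability for every nonrandom sequence $(\mathbf h_n,\boldsymbol\lambda_n)\in\mathcal B_n$;*
3. *(4.1) holds and $\sup_{\mathcal B_n}\|\mathbb E\widehat\varphi_{\mathbf h,\boldsymbol\lambda}-\varphi\|\to0$.*

The converse comes from the following lemma, which allows any centering and any number of cells.

**Lemma 4.** *Assume (K), (f.i) and (f.ii). For each $C_1>0$ there are $\eta_0>0$ and $n_0$ with the following property. If $n\ge n_0$ and $nv(\mathbf h)\le C_1\psi(\boldsymbol\lambda)\log n$, then for every nonrandom function $g$,*

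$$P\big(\|\widehat\varphi_{\mathbf h,\boldsymbol\lambda}-g\|\ge\eta_0\big)\ge1/10.$$

*Proof.* Write $v=v(\mathbf h)$, $s=nv$, $\psi=\psi(\boldsymbol\lambda)$ and

$$G_x(w)=vK^c_{\mathbf h}(x^c,w^c)W_{x^d,\boldsymbol\lambda}(w^d),\qquad x\in J\times\mathcal D.$$

Let $(X_i')$ be an independent copy of the sample, with estimator $\widehat\varphi'$, and let $(\epsilon_i)$ be independent random signs. The process $s(\widehat\varphi-\widehat\varphi')$ has the law of

$$Z(x)=\sum_i\epsilon_i\Delta_i(x),\qquad \Delta_i(x)=G_x(X_i)-G_x(X_i').$$

By right continuity, its supremum can be computed over rational $x^c$. By the triangle inequality, it suffices to show that

$$P\Big(\sup_{J\times\mathcal D}|Z|\ge2\eta_0s\Big)\ge1/5. \tag{4.3}$$

Choose $k_0>0$ such that $U=\{\zeta\in\mathbb R^p:|\prod_jK(\zeta_j)|\ge2k_0\}$ has positive volume. Put

$$\eta=\min\{\delta\operatorname{vol}(U)/8,\ 1/(80C_1)\},\qquad \eta_0=k_0\eta/2.$$

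Take $y$ from Lemma 1(2), and define

$$E(x)=\big\{w:\ \big((x_j^c-w_j^c)/h_j^{1/p}\big)_j\in U,\ \ W_{x^d,\boldsymbol\lambda}(w^d)\ge y\big\}\subset J^\varepsilon\times\mathcal D.$$

On this set $|G_x|\ge2k_0y$. Its measure under $\Lambda=\operatorname{vol}\otimes Q$ is $\tau=\operatorname{vol}(U)\,v\,Q(W\ge y)$.

We have $v/y\le3C_1\log n/n$ and $\mathbb E|G_x(X)|\le M\|K\|_1^pv$. Markov's inequality therefore gives, for large $n$ and all $x\in J\times\mathcal D$,

$$\tau=O(\log n/n),\qquad P\big(|G_x(X_i')|\le k_0y\big)\ge1/2. \tag{4.4}$$

*Case 1: $y>\eta s$.* Fix $\zeta\in U$ and let $x(i)=(X_i^c+(h_j^{1/p}\zeta_j)_j,\ X_i^d)$. By (f.ii), $x(i)\in J\times\mathcal D$ with probability at least $\delta\operatorname{vol}(J)$. In that event $X_i\in E(x(i))$, since $m_\infty\ge y$.

By (4.4) and independence, with probability at least $1-(1-\delta\operatorname{vol}(J)/2)^n$ there are $i$ and $x\in J\times\mathcal D$ with $|\Delta_i(x)|\ge k_0y$. Given such data, $|Z(x)|\ge k_0y$ with probability at least $1/2$. This proves (4.3).

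*Case 2: $y\le\eta s$.* Draw $N=\lfloor\sqrt n\rfloor$ independent uniform points $x_l$ from $J\times\mathcal D$. Since $W_{x^d,\boldsymbol\lambda}(z)$ is symmetric in $x^d$ and $z$, a fixed $w$ belongs to $E(x_l)$ with probability at most $\tau/\operatorname{vol}(J)$. The part of $E(x_l)$ covered by the other sets thus has expected $\Lambda$-measure at most $N\tau^2/\operatorname{vol}(J)$, which is at most $\tau/4$ for large $n$.

We can therefore fix at least $N/2$ points $x_l$ and disjoint sets $E_l\subset E(x_l)$ with $\Lambda(E_l)\ge\tau/2$.

Say that an index $i$ has type $l$ if $X_i\in E_l$ and $|G_{x_l}(X_i')|\le k_0y$. The types are mutually exclusive. Type $l$ has probability $p_l\ge\delta\tau/4$, and it implies $|\Delta_i(x_l)|\ge k_0y$.

Put $\nu=\lceil\eta s/y\rceil$. For large $n$ we have $\nu\le2\eta s/y\le6\eta C_1\log n\le n$, and

$$np_l/\nu\ge yQ(W\ge y)\ge e^{-3y/\psi}.$$

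Let $A_l$ be the event that at least $\nu$ indices have type $l$ and that $\epsilon_i\Delta_i(x_l)>0$ for the first $\nu$ of them. Take $\nu$ disjoint blocks of $\lfloor n/\nu\rfloor\ge n/(2\nu)$ indices. Each block contains an index of type $l$ with probability at least $e^{-3y/\psi}/4$. Since $y/\psi\ge1/3$,

$$P(A_l)\ge\big(e^{-3y/\psi}/8\big)^\nu\ge e^{-10\nu y/\psi}\ge n^{-20\eta C_1}\ge n^{-1/4}.$$

Hence $\sigma:=\sum_lP(A_l)\to\infty$.

For $l\ne l'$ we have $P(A_l\cap A_{l'})\le P(A_l)P(A_{l'})$. Indeed, the two events use different signs, and the number of indices of type $l'$ is stochastically decreasing in the number of type $l$.

Let $A_l'\subset A_l$ be the event that, in addition, the other $n-\nu$ terms of $Z(x_l)$ have a nonnegative sum. By symmetry, $P(A_l')\ge P(A_l)/2$. The Cauchy–Schwarz inequality now gives

$$P\Big(\bigcup_lA_l'\Big)\ge\frac{(\sigma/2)^2}{\sigma+\sigma^2}\to\frac14.$$

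On $A_l'$ we have $Z(x_l)\ge\nu k_0y\ge2\eta_0s$, so (4.3) follows. □

*Proof of Theorem 2.* Since $L\le(1+c)\log n$, part (a) follows from Theorem 1 and the Borel–Cantelli lemma.

For (b), write

$$\mathbb E\widehat\varphi_{\mathbf h,\boldsymbol\lambda}(x)=\int K^c_{\mathbf h}(x^c,w^c)\sum_z\varphi(w^c,z)W(z)Q(z)\,dw^c.$$

The $k$th factor of $Q_{\boldsymbol\lambda}(x^d)$ is an average of the masses of $\pi_k$, so it is at least $\mu_k$. Under $W\,dQ$, the event $z_k\ne x_k^d$ therefore has probability at most $\lambda_k/((r_k-1)\mu_k)$. Changing one coordinate at a time, we find that the bias is at most $\|K\|_1^p\beta_n$ in absolute value. Now use (a).

In (c), statement 1 implies statement 2, and statement 3 implies statement 1 by (a). Assume statement 2. If (4.1) failed, we could choose bandwidths in $\mathcal B_n$ that satisfy the hypothesis of Lemma 4, with a fixed $C_1$, along a subsequence. Taking $g=\varphi$ gives a contradiction. So (4.1) holds. By (a) and statement 2, the bias tends to zero along every sequence of bandwidths in $\mathcal B_n$, and hence uniformly. □

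For binary variables and uniform $Q$, the restriction on $Q_*$ means that $q=O(\log n)$. This order of growth cannot be increased.

**Theorem 3.** *Assume (K), let all $r_k=2$, and suppose $q/\log n\to\infty$. Let $Q$ be uniform, let $X$ be uniform on $[0,1]^p\times\mathcal D$, and take $\mathbb A=(1/4,3/4)^p$ and $\varepsilon=1/4$. There are sets $\mathcal B_n$ for which statements 2 and 3 of Theorem 2(c) hold, but*

$$P\Big(\sup_{\mathcal B_n}\|\widehat\varphi_{\mathbf h,\boldsymbol\lambda}-\varphi\|\ge1\Big)\to1.$$

*Proof.* For large $n$ put

$$d=\lfloor\tfrac12\log_2n\rfloor,\qquad b=\min(\lfloor q/d\rfloor,n),\qquad \tau=\tfrac18d\log b.$$

Then $b\to\infty$, $\tau/\log n\to\infty$ and $\tau=O(\log^2n)$. Let $\mathbf h=(h,\dots,h)$, where $n(2B)^ph2^{-d}=\tau$. Note that $h\to0$.

Fix $d$ disjoint blocks of $b$ discrete coordinates. For each set $\mathcal I$ consisting of one coordinate from each block, put $\lambda_k=0$ on $\mathcal I$ and $\lambda_k=1/2$ elsewhere. Let $\mathcal B_n$ consist of the resulting $b^d$ pairs $(\mathbf h,\boldsymbol\lambda)$.

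Here $\psi=2^{d-1}$ and the bias is zero, so statement 3 holds. Each estimator coincides with the estimator computed from $X^c$ and the $d$ variables in $\mathcal I$ alone. Theorem 2(a), applied to these variables, gives statement 2.

Fix $x^c\in\mathbb A$. Let $E_{\mathcal I}$ be the product of the window $x^c+[-Bh^{1/p},Bh^{1/p}]^p$ with $\{z:z_k=0\text{ for }k\in\mathcal I\}$. It has probability $\tau/n$. If $|\mathcal I\cap\mathcal I'|=j$, then $E_{\mathcal I}\cap E_{\mathcal I'}$ has probability $2^{j-d}\tau/n$. Let $A_{\mathcal I}$ be the event that $E_{\mathcal I}$ contains no observation. For large $n$,

$$\frac{P(A_{\mathcal I}\cap A_{\mathcal I'})}{P(A_{\mathcal I})P(A_{\mathcal I'})}=\Big(\frac{1-2\tau/n+2^{j-d}\tau/n}{(1-\tau/n)^2}\Big)^n\le\exp(2\tau2^{j-d}).$$

For independent uniform $\mathcal I,\mathcal I'$, the overlap $j$ is binomial with parameters $d$ and $1/b$, so $P(j\ge d/2)\le2^db^{-d/2}$. The number $N$ of empty sets $E_{\mathcal I}$ thus satisfies

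$$\frac{\mathbb EN^2}{(\mathbb EN)^2}\le\exp(2\tau2^{-d/2})+(2b^{-1/4})^d\to1.$$

Hence $P(N\ge1)\to1$. On this event one of the estimators vanishes at $(x^c,0)$, where $\varphi=1$. □

A related cost of searching over many coordinates was found for regression trees in [17].

**Remark 1.** Necessity is asserted only under (f.ii), and we do not claim that the rate in Theorem 2(a) is exact for each bandwidth. For a fixed table and slowly decreasing bandwidths, [10, Theorem 1] has a smaller logarithmic factor than our Theorem 1.

**Remark 2.** By Theorem 1, part (a) holds for any $Q$ with $Q_*\ge n^{-c}$ if $\psi(\boldsymbol\lambda)$ is replaced by $\max_{x^d}m_\infty$. In particular, $Q$ may be the law of $X^d$ when all cell probabilities are at least $n^{-c}$. Condition (f.i) is then the bound on the conditional densities assumed in [10], and the dependence among the discrete variables is unrestricted.

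## 5. Applications

### 5.1. Application to a fixed table

Let $\mathcal D$ and $f$ be fixed, with $f=0$ on cells of probability zero, and take $Q$ uniform. Then $1/2\le\psi\le R/2$, so (4.1) reads

$$n\inf_{\mathcal B_n}v(\mathbf h)/\log n\to\infty.$$

Suppose, as in [10], that the conditional densities are bounded and uniformly continuous on $\mathbb A^\varepsilon$. Then $\beta_n\to0$ whenever $\max\mathbf h\to0$ and $\max\boldsymbol\lambda\to0$ uniformly on $\mathcal B_n$. Since $v(\mathbf h)\ge v(\mathbf h)^2/\max\mathbf h$, Theorem 2(b) contains Theorem 2 of [10].

The range of bandwidths is strictly larger. For $p=2$ and $\mathbf h=(n^{-1/10},n^{-3/2})$ we have $v(\mathbf h)=n^{-4/5}$, so our condition holds. Condition (1.1) fails, because $v(\mathbf h)^2/\max\mathbf h=n^{-3/2}$.

### 5.2. Application to sparse tables

Consider $q\asymp\log n$ binary variables under (K), (f.i) and (f.ii). Assume that $\omega_0(a)\to0$ as $a\to0$, uniformly in $n$, and that the $\omega_k$ are bounded by a fixed summable sequence. Suppose that, uniformly on $\mathcal B_n$, $\max\mathbf h\to0$ and $\lambda_k\to0$ for each fixed $k$.

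By dominated convergence $\beta_n\to0$, so (4.1) is necessary and sufficient for (4.2). If also $\max\boldsymbol\lambda\le1/4$ on $\mathcal B_n$, Lemma 1(3) turns the criterion into

$$\inf_{\mathcal B_n}\ \frac{nv(\mathbf h)}{\prod_k2(1-\lambda_k)}\cdot\frac{1+\sum_k\lambda_k}{\log n}\to\infty.$$

For example, let $k_n\to\infty$ with $k_n=o(q)$. Take $\lambda_k=0$ for $k\le k_n$ and $\lambda_k=1/4$ otherwise. The estimator is uniformly consistent if and only if

$$\frac{nv(\mathbf h)}{2^{k_n}(3/2)^{q-k_n}}\to\infty,$$

with no logarithmic factor. If $q=\lfloor\frac32\log_2n\rfloor$, the number of cells is of order $n^{3/2}$, and this condition holds for $v(\mathbf h)=n^{-1/10}$. The unsmoothed choice $\boldsymbol\lambda=0$ has $\psi=R/2$, and by Lemma 4 it is inconsistent for every sequence of bandwidths in $(0,b_0]^p$.

### 5.3. Application to conditional densities

Hall, Racine and Li [6] estimate the conditional density of a continuous response $Y$ given $X$ by a ratio of two kernel estimators with the same discrete kernel. The factor $Q_{\boldsymbol\lambda}(x^d)$ cancels in this ratio, so $Q$ need not be known.

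Suppose that the estimators for $(X,Y)$ and for $X$ both satisfy the hypotheses of Theorem 2(b) with the same $Q$. Suppose also that the relative density $\varphi$ of $X$ is bounded below by a positive constant on the region of interest. The normalized numerator and denominator then converge uniformly, and so does their ratio, with probability 1. In particular, the conditional density estimator is strongly uniformly consistent for any data-driven and location-dependent choice of bandwidths within the sets considered.

## 6. Appendix: two lemmas on the discrete kernel

When working with a single coordinate we drop the index $k$. We write $w_a$ for the factor in (3.1) and $\pi=\pi_k(x_k^d)$. Both $\pi$ and $1-\pi$ are at least $\mu$.

*Proof of Lemma 2.* Put $d_k=\mu_k\alpha_k^2(1-\alpha_k)$. We first show that

$$\sum_kd_k\le8\kappa. \tag{6.1}$$

The factor $w_\alpha$ takes the values $A=1-\alpha+\alpha/\pi\le1/\pi$ and $b=1-\alpha$. Under the probability measure $w_\alpha\,dQ$, marked by a star, these values have probabilities $\pi A$ and $(1-\pi)b$. Since $A^2-b^2\ge A\alpha/\pi$,

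$$\frac{\mathbb E_Qw_\alpha^5}{(\mathbb E_Qw_\alpha^3)^2}-1=\frac{\operatorname{Var}^*(w_\alpha^2)}{(\mathbb E^*w_\alpha^2)^2}\ge\frac{\pi A(1-\pi)b\,(A\alpha/\pi)^2}{A^4}=\frac{(1-\pi)b\alpha^2}{\pi A}\ge d.$$

Multiplying over the coordinates gives $\kappa^4\ge\prod_k(1+d_k)\ge\exp(\frac12\sum_kd_k)$, which implies (6.1).

In one coordinate let $N=\lceil\sqrt q/\mu\rceil\le2\sqrt q/\mu$. We use the grid points

$$\frac j{2N}\quad(0\le j\le N),\qquad 1-\frac j{2N^2}\quad(0\le j\le N^2).$$

A point with index $j$ receives weight $1/(4(1+j)^2)$, and the two weights at $1/2$ are added. The total weight is at most 1. Let $\mathcal G$ and $\Pi$ be the products of these grids and weights. Obtain $\gamma$ by rounding each $\alpha_k$ to one of its two neighboring grid points, independently and without bias. Since $w_a$ is affine in $a$, we have $\mathbb E_\gamma W_\gamma=W_\alpha$.

If $\alpha\le1/2$, the index of the rounded point satisfies

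$$1+j\le2+2N\alpha\le3+N^2\alpha^2\le3+8qd/\mu^3.$$

If $\alpha>1/2$, it satisfies

$$1+j\le2+2N^2(1-\alpha)\le2+32qd/\mu^3.$$

In both cases $1+j\le\mu^{-8}e^{qd}$. By (6.1) and $q\le3L/2$,

$$\log(1/\Pi(\gamma))\le18\log(1/Q_*)+2q\sum_kd_k\le42\kappa L.$$

Next, $|w_\gamma-w_\alpha|\le|\gamma-\alpha|/\mu$. If $\alpha\le1/2$, then $w_\alpha\ge1/2$ and $\operatorname{Var}_\gamma w_\gamma\le1/(4q)$. If $\alpha>1/2$, the variance is at most $1/q^2$. In both cases

$$\mathbb E_\gamma w_\gamma^2\le(w_\alpha+1/q)^2=(1+1/q)^2w_{\alpha'}^2.$$

Also $w_\alpha\le(1+1/q)w_{\alpha'}$. Multiplication over the coordinates gives both pointwise bounds.

Finally, $w_{\alpha'}$ is a convex combination of $w_\alpha$ and 1, and $\mathbb E_Qw_\alpha^t\ge1$. By convexity, $\mathbb E_Qw_{\alpha'}^t\le\mathbb E_Qw_\alpha^t$. □

*Proof of Lemma 3.* The supremum and the expectation both factor over the coordinates. It is therefore enough to prove the bound $\mu^{-14}$ for one coordinate.

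Let $\xi$ be the indicator of a mismatch, so that $P(\xi=0)=\pi$, and put $\rho=(1-\pi)/\pi$. The substitution $\alpha=(1-\theta)/(1+\rho\theta)$, $\theta\in[0,1]$, gives, with $0^0=1$,

$$w_\alpha=\bar w_\theta:=\frac{\theta^\xi}{\pi(1+\rho\theta)},\qquad g_{t,\alpha}=\sqrt{\bar w_\theta\,\bar w_{\theta^{2t-1}}}.$$

Let $F(\theta)=\prod_{i\le\nu}g_{t_i,\alpha}(Z_i)$. We split the range of $\theta$ at $\mu/8$.

*The range $\theta\le\mu/8$.* Here $\rho\theta\le1$, so $1+\rho\theta\ge e^{\rho\theta/2}$. If exactly $j$ of the $\nu$ observations are mismatches, then

$$F(\theta)\le\pi^{-\nu}\theta^{2j}e^{-\nu\rho\theta/4}\le\pi^{-\nu}\,j!\,(2\nu\rho)^{-j}.$$

We have used $t_i\ge2$, $\theta\le1/8$ and $\theta^je^{-a\theta}\le j!/a^j$. The probability of exactly $j$ mismatches is at most $\pi^\nu(\nu\rho)^j/j!$. The expected supremum over this range is therefore at most $\sum_{j\ge0}2^{-j}=2$.

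*The range $\theta\ge\mu/8$.* Fix $t\ge2$ and write $g=g_{t,\alpha}=\sqrt{w_\alpha w_{\tilde\alpha}}$, where $\tilde\alpha$ corresponds to $\theta^{2t-1}$. The formula for $\alpha$ shows that $\tilde\alpha\ge(1+\theta)\alpha$. Hence

$$(\tilde\alpha-\alpha)^2\ge\theta^2\alpha\tilde\alpha/2\ge\mu^2\alpha\tilde\alpha/128.$$

We have $\mathbb Eg^2=1+\rho\alpha\tilde\alpha$. Since $w_\alpha$ and $w_{\tilde\alpha}$ are at most $1/\mu$,

$$1-\mathbb Eg=\tfrac12\mathbb E\big(\sqrt{w_\alpha}-\sqrt{w_{\tilde\alpha}}\big)^2\ge\frac\mu8\rho(\tilde\alpha-\alpha)^2\ge\frac{\mu^3}{1024}(\mathbb Eg^2-1).$$

Define $c\in(0,1)$ by $c/(1-c)=\mu^3/1024$. The inequality $g^{1+c}\le(1-c)g+cg^2$ then gives $\mathbb Eg^{1+c}\le1$, for every $t\ge2$. By independence,

$$P(F(\theta)>a)\le a^{-1-c},\qquad a>0.$$

For each $\theta$, $F(\theta)$ is a nonincreasing function of the single statistic $\sum_it_i\xi_i$, which takes finitely many values. For fixed $a$, the events $\{F(\theta)>a\}$, $\theta\in[\mu/8,1]$, thus form a finite chain under inclusion, and their union is one of them. It follows that

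$$\mathbb E\sup_{\theta\ge\mu/8}F(\theta)\le1+\int_1^\infty a^{-1-c}da=2+1024\mu^{-3}.$$

The two ranges together contribute at most $4+1024\mu^{-3}\le\mu^{-14}$. □
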